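# Shapley-Folkman with an uncertain right-hand side: duality gaps that do not grow with the number of constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a separable nonconvex problem with $m$ affine inequality constraints, the Shapley-Folkman theorem bounds the duality gap by about $m$ times the largest nonconvexity of a block. The Frank-Wolfe method of Dubois-Taine and d'Aspremont meets this bound through a trimming step that leaves up to $m+1$ blocks convexified. We ask how many blocks must be convexified when the problem is arbitrary but the entries of its right-hand side carry independent noise. For scalar blocks and exponential or Laplace noise of relative size $\varepsilon$, the answer is $O(\varepsilon^{-2})$ on average, whatever the objective and the numbers of blocks and constraints. For large $m$, it becomes $O(\varepsilon^{-2}\log(m\varepsilon^2))$ under Gaussian noise and $O((m/\varepsilon)^{2/3})$ under uniform noise. These bounds extend to blocks of any dimension, and all three are optimal for the duality gap itself. Up to a factor $\log m$, they are met by Frank-Wolfe followed by a modified trimming step.

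## 1. Introduction

This paper studies the duality gap of the problem

$$
\begin{array}{ll}
\text{minimize} & \sum_{i=1}^n f_i(x_i)\\
\text{subject to} & \sum_{i=1}^n A_ix_i\le b,\qquad x_i\in X_i,\quad i=1,\dots,n,
\end{array}\tag{P}
$$

as a function of $b\in\mathbb R^m$. Block $i$ has variable $x_i\in\mathbb R^{d_i}$, and we abbreviate $\sum_iA_ix_i$ to $Ax$. The following assumption is in force throughout.

**Assumption 1.1.** Each $f_i$ is proper and lower semicontinuous, with compact domain $X_i$.

The functions and matrices are deterministic and may be chosen by an adversary. Only $b$ is random.

### 1.1. Motivation

Dubois-Taine and d'Aspremont [9] solve (P) approximately in two stages. A Frank-Wolfe stage produces a convex combination of points of $X_i$ for every block. A Carathéodory stage then trims these combinations until at most $m+1$ of them are nontrivial. Each block that remains convexified adds its nonconvexity to the error bound. Section 4 of [9] therefore seeks to reduce the number of such blocks, using approximate representations that introduce further error terms.

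In applications, $b$ lists demands or capacities. These fluctuate, while the blocks stay the same. *How many blocks have to be convexified for a typical $b$?*

As an example, take $n$ activities $x_i\in[0,1]$ with arbitrary costs, a matrix $A$ with entries in $[0,1]$, and capacities with independent Laplace errors of scale $\varepsilon n$, where $\varepsilon\le1/3$. We will show that the convex relaxation has an exact solution with at most $3.3/\varepsilon^2$ convexified blocks on average, for all $m$ and $n$.

### 1.2. Background

Aubin and Ekeland [3] deduced from the Shapley-Folkman theorem [20] that, for convex domains, the gap is at most $(m+1)\max_i\rho(f_i)$. Here $\rho(f_i)=\sup_{X_i}(f_i-f_i^{**})$ is the nonconvexity of $f_i$. Udell and Boyd [21] replaced $m+1$ by the largest number of constraints that can be active at once, and Bi and Tang [4] refined the measure of nonconvexity. These bounds are linear in $m$ in the worst case, and this cannot be avoided if they are to hold for every $b$.

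### 1.3. Roadmap of the paper and contributions

Section 2 recalls that the gap is controlled by the number of active constraints. It also introduces two parameters: the total range $R$ of the blocks, and a number $N$ of vertices that suffices to enclose each set $A_iX_i$. Scalar blocks have $N=2$, and in general one can take $\log N=O(\max_id_i)$.

Section 3 contains the main result, Theorem 3.1, which bounds the number of active constraints. Section 4 proves matching lower bounds on the gap. For noise of scale $s$, put

$$\kappa=(R/s)^2\log(N+1).$$

For $m\gg\kappa$ and $\log N\ll(R/s)^2$, the two sections give the following orders.

| Noise in each entry of $b$ | Largest expected gap, in units of $\max_i\rho(f_i)$ |
|---|---|
| exponential lower tail | $\Theta(\kappa)$ |
| Gaussian | $\Theta(\kappa\log(m/\kappa))$ |
| uniform | $\Theta(\kappa^{1/3}m^{2/3})$ |

No Lipschitz constant, multiplier bound or condition number is involved. The gain over the classical bound requires $m\gg\kappa$, so it concerns problems with many constraints and blocks of moderate dimension.

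Section 5 constructs solutions that meet these bounds up to a factor $\log m$. The only change to the method of [9] is that slack vectors are added before trimming. Section 6 gives a complementary bound for Gaussian noise, in which each nonconvexity is weighted by the size of its own block.

### 1.4. Related work

Kerdreux, Colin and d'Aspremont [14] reduce the dependence on $m$ through an approximate Shapley-Folkman theorem. As in [9, Section 4], the price is an approximation error, which our gap bounds do not have. The recent work [10] speeds up the method of [9] and keeps the classical gap. Dey and Xu [8] use smoothness to obtain asymptotically strong duality. Small gaps are also known for integer programs whose matrix and objective are random [5, 11], with bounds that grow with $m$. Our model is a form of smoothed analysis [19] in which neither the matrix nor the objective is perturbed.

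The quantity $\varepsilon^{-2}$ is familiar from dimension-free versions of the theorems of Carathéodory and Helly [1]. There, a small subset of points or constraints gives an approximation. Here we bound the exact active set.

Several ingredients of the proofs come from elsewhere. The decomposition over active sets in Lemma 3.1 is standard in scenario optimization [6], and the resulting expression is the likelihood of right-censored data [2]. Averaging exponential inequalities over a prior is the PAC-Bayesian device [7]. Section 5 adapts the sampling argument behind margin bounds [18]. Section 6 dilates the cells of a mixed subdivision, as in the computation of mixed volumes [13], and its first-moment consequence is related to the degrees-of-freedom identity of [16]. We are not aware of an earlier bound of the type of Theorem 3.1.

## 2. Preliminaries

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\|z\|_+$ is the norm of the positive part of $z$.

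### 2.1. Convex relaxation and active constraints

Under Assumption 1.1 we have $\operatorname{epi}f_i^{**}=\operatorname{conv}\operatorname{epi}f_i$ [12, X.1.5.3]. Thus every point of the graph of $f_i^{**}$ is a finite convex combination of points $(x,f_i(x))$ with $x\in X_i$. We call such points $x$ *atoms*. The convex relaxation of (P) is

$$
\text{minimize }\sum_if_i^{**}(x_i)\quad\text{subject to }Ax\le b,\quad x_i\in\operatorname{conv}X_i.\tag{CoP}
$$

Its domain is compact, so by the minimax theorem its value $v^*(b)$ is the Lagrangian dual value of (P).

Let $\mathcal B$ be the closed convex set of those $b$ for which (CoP) is feasible. For $b\in\mathcal B$, let $(v^*(b),y(b))$ be the lexicographically smallest vector $(\sum_if_i^{**}(x_i),Ax)$ with $x$ feasible. It exists by compactness and is measurable in $b$ [17, Chapter 14]. Define

$$J(b)=\{j: y_j(b)=b_j\},\qquad q(b)=|J(b)|,$$

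and let $\operatorname{gap}(b)$ be the value of (P) minus $v^*(b)$. For $b\notin\mathcal B$ we set $q(b)=\operatorname{gap}(b)=0$.

For $J\subset\{1,\dots,m\}$, define $y^J(b_J)\in\mathbb R^m$ in the same way for the reduced problem that keeps only the constraints in $J$. Let $E_J$ be the set of $b_J$ for which this problem is feasible and $y_j^J(b_J)=b_j$ for all $j\in J$.

**Lemma 2.1.** *We have $b\in\mathcal B$ and $J(b)=J$ if and only if*

$$b_J\in E_J\quad\text{and}\quad b_j>y_j^J(b_J)\ \text{ for all }j\notin J.$$

*In that case $y(b)=y^J(b_J)$.*

*Proof.* If the displayed conditions hold, a lexicographic minimizer of the reduced problem is feasible for (CoP). It is therefore also a lexicographic minimizer of (CoP), with active set $J$.

Conversely, let $x^*$ be a lexicographic minimizer of (CoP) with active set $J$. Suppose a feasible point $x$ of the reduced problem gave a smaller vector. By convexity, so would every point of the segment $(x^*,x]$. Points of this segment close to $x^*$ also satisfy the constraints outside $J$, a contradiction. ∎

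### 2.2. Duality gap estimation

The next lemma is a variant of known bounds in terms of active constraints [14, 21]. We prove it for our choice of optimal solution.

**Lemma 2.2.** *For $b\in\mathcal B$ there are atoms $x_{il}$ and weights $\alpha_{il}>0$, with $\sum_l\alpha_{il}=1$ for each $i$, such that*

$$(v^*(b),y(b))=\sum_{i,l}\alpha_{il}\,(f_i(x_{il}),A_ix_{il})$$

*and at most $q(b)$ blocks have more than one atom.*

*Proof.* Take a representation with the fewest atoms, and suppose that it has more than $n+q(b)$. Then some nonzero change $\delta$ of the weights preserves the $n$ block sums and the $q(b)$ active coordinates.

For small $t>0$, both $\alpha+t\delta$ and $\alpha-t\delta$ give feasible points of (CoP). If $\delta$ changed the represented vector, one of them would contradict lexicographic minimality, since $f_i^{**}$ is a convex minorant of $f_i$. So $\delta$ preserves that vector, and moving along it until a weight vanishes removes an atom. This contradiction shows that there are at most $n+q(b)$ atoms. Every block has at least one, which gives the claim. ∎

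If the domains are convex, the barycenters $\bar x_i=\sum_l\alpha_{il}x_{il}$ are feasible for (P), and therefore

$$\operatorname{gap}(b)\le q(b)\max_i\rho(f_i).\tag{1}$$

For general domains, suppose as in [9, Assumption 2.1] that every $x\in\operatorname{conv}X_i$ admits $\hat x\in X_i$ with $A_i\hat x\le A_ix$. Replacing the nontrivial barycenters by such points gives (1) with $\gamma(f_i)=\sup_{X_i}f_i-\inf_{X_i}f_i$ in place of $\rho(f_i)$.

### 2.3. Size of the blocks and of the noise

**Assumption 2.1.** Each set $A_iX_i$ lies in the convex hull of $N\ge2$ points $w_{i1},\dots,w_{iN}$ of a cube $o_i+[0,r_i]^m$. We write $R=\sum_ir_i$.

This places no restriction on the objective. For scalar blocks, one can take $N=2$ and $r_i$ equal to the $\ell_\infty$ diameter of $A_iX_i$. For blocks of dimension at most $d$, one can take $N=5^d$ and four times that diameter (Lemma A.1).

**Assumption 2.2.** The entries $b_j$ are independent, with densities $\varphi_j$, distribution functions $F_j$ and survival functions $S_j=1-F_j$. There are $0<\sigma\le R/3$ and $0\le\tau\le1$ such that

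$$\sigma\varphi_j(u)\le F_j(u)\qquad\text{whenever }F_j(u)\ge\tau.$$

The locations of the $b_j$ are arbitrary, and the constraints may be rescaled to share a common $\sigma$. Examples are given in Section 3.3.

A *load vector* is a vector $Ax$ with $x_i\in\operatorname{conv}X_i$ for all $i$. By *normalized coordinates* we mean that the map $z\mapsto(z-\sum_io_i)/R$ has been applied to $b$ and to all load vectors. This preserves $J(b)$ and replaces $\sigma$ by $\varepsilon=\sigma/R\le1/3$.

**Lemma 2.3.** *There is a finitely supported probability measure $\pi$ on $[0,1]^m$ such that every normalized load vector is the mean of a probability measure $\mu\le N\pi$.*

*Proof.* For each $i$ with $r_i>0$, let $\pi$ put mass $r_i/(RN)$ on each point $(w_{il}-o_i)/r_i$. If $A_ix_i=\sum_l\alpha_{il}w_{il}$ with convex weights, let $\mu$ put mass $\alpha_{il}r_i/R$ on the same point. ∎

## 3. Counting the active constraints

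By Lemma 2.1, solving (CoP) reveals $b_j$ when constraint $j$ is active, and only the inequality $b_j>y_j$ when it is not. We view this as a statistical observation. We will show that an observation with many active constraints is much more likely under a fixed mixture of other laws for $b$ than under the true law. Such observations must be rare.

### 3.1. Changing the law of the right-hand side

Let $\varphi'$ be a probability density with survival function $S'$. For $b\in\mathcal B$ and $y=y(b)$, set

$$
\Lambda_j(\varphi')=\begin{cases}\varphi'(y_j)/\varphi_j(y_j)&\text{if }j\in J(b),\\ S'(y_j)/S_j(y_j)&\text{if }j\notin J(b).\end{cases}
$$

The denominators are almost surely positive, since $y_j=b_j$ in the first case and $y_j<b_j$ in the second.

**Lemma 3.1.** *For any probability densities $\varphi'_1,\dots,\varphi'_m$,*

$$\mathbb E\Big[\mathbf 1_{\mathcal B}(b)\prod_{j=1}^m\Lambda_j(\varphi'_j)\Big]\le1.$$

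*Proof.* Fix $J$ and consider the event $\{b\in\mathcal B,\ J(b)=J\}$. By Lemma 2.1, the product depends only on $b_J$ on this event. Given $b_J\in E_J$, the event has probability $\prod_{j\notin J}S_j(y_j^J(b_J))$. Its contribution to the expectation is thus at most

$$\int_{E_J}\prod_{j\in J}\varphi'_j(b_j)\prod_{j\notin J}S'_j\big(y^J_j(b_J)\big)\,db_J.$$

By Lemma 2.1 again, this is the probability of the same event when the entries of $b$ are independent with densities $\varphi_j'$. The events for different $J$ are disjoint, so these probabilities sum to at most one. ∎

We use two alternative laws for each constraint.

**Lemma 3.2.** *Work in normalized coordinates and let $\eta=\varepsilon^2/3$. For each $j$ there are densities $\varphi_j^0,\varphi_j^1$ such that, almost surely on $\mathcal B$, both ratios $\Lambda_j(\varphi_j^a)$ are positive and*

$$
(1-y_j)\log\Lambda_j(\varphi_j^0)+y_j\log\Lambda_j(\varphi_j^1)\ \ge\
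\begin{cases}
0&\text{if }j\notin J(b),\\
\eta&\text{if }j\in J(b),\ F_j(b_j)\ge\tau,\\
-2\eta&\text{if }j\in J(b),\ F_j(b_j)<\tau.
\end{cases}
$$

*Proof.* We drop the index $j$. For $a\in\{0,1\}$ and $u\in[0,1]$, define

$$g_a(u)=\eta+\varepsilon(a-u),\qquad S^a(u)=S(u)\,e^{F(u)g_a(u)}.$$

Since $\varepsilon\le1/3$ and $\eta\le1/27$, we have $|g_a|<1/2$. Hence $0\le S^a\le(1-F)e^F\le1$. The function $S^a$ is absolutely continuous with derivative $-\varphi^a$, where

$$\varphi^a=e^{Fg_a}\big((1-Sg_a)\varphi+\varepsilon SF\big)\ge0.$$

Spreading mass $1-S^a(0)$ over $[-1,0)$ and mass $S^a(1)$ over $(1,2]$ extends $\varphi^a$ to a probability density whose survival function on $[0,1]$ is $S^a$.

All functions below are evaluated at $y\in[0,1]$. Write $\langle\cdot\rangle$ for the average over $a=0,1$ with weights $1-y$ and $y$. Under this average, $g_a$ has mean $\eta$ and variance $\varepsilon^2y(1-y)\le3\eta/4$.

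If the constraint is inactive, then $\log\Lambda(\varphi^a)=Fg_a$, whose average is $F\eta\ge0$.

If it is active, then

$$\log\Lambda(\varphi^a)=Fg_a+\log\big(1+S(\varepsilon F/\varphi-g_a)\big).$$

We use $\log(1+Sv)\ge S\log(1+v)\ge S(v-v^2)$, valid for $v\ge-1/2$. When $F\ge\tau$, Assumption 2.2 gives $\varepsilon F/\varphi\ge\varepsilon^2=3\eta$. Taking $v=3\eta-g_a$ yields

$$\langle\log\Lambda(\varphi^a)\rangle\ge F\eta+S\big(2\eta-4\eta^2-\tfrac34\eta\big)\ge F\eta+S\eta=\eta.$$

When $F<\tau$, we use only $\varepsilon F/\varphi\ge0$ and take $v=-g_a$. This yields

$$\langle\log\Lambda(\varphi^a)\rangle\ge F\eta+S\big(-\eta-\eta^2-\tfrac34\eta\big)\ge-2\eta.\qquad∎$$

### 3.2. The main bound

**Theorem 3.1 (Main result).** *Suppose that Assumptions 2.1 and 2.2 hold. Let $Z$ be the number of indices $j$ with $F_j(b_j)<\tau$. Then*

$$\mathbb E\Big[\mathbf 1_{\mathcal B}(b)\exp\Big(\frac{\sigma^2}{3R^2}\,\big(q(b)-3Z\big)\Big)\Big]\le N.\tag{2}$$

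*Consequently,*

$$\mathbb E\,q(b)\le\bar q:=3(R/\sigma)^2\log(N+1)+3m\tau.$$

*If the domains are convex, then $\mathbb E\operatorname{gap}(b)\le\bar q\,\max_i\rho(f_i)$.*

*Proof.* Work in normalized coordinates. For $b\in\mathcal B$, consider the affine function of $c\in[0,1]^m$ given by

$$\ell_b(c)=\sum_{j=1}^m\Big((1-c_j)\log\Lambda_j(\varphi_j^0)+c_j\log\Lambda_j(\varphi_j^1)\Big).$$

Each $\Lambda_j$ is linear in its argument, so the inequality of arithmetic and geometric means gives

$$e^{\ell_b(c)}\le\prod_j\Lambda_j\big((1-c_j)\varphi_j^0+c_j\varphi_j^1\big).$$

By Lemma 3.1, every deterministic $c$ therefore satisfies

$$\mathbb E\big[\mathbf 1_{\mathcal B}(b)\,e^{\ell_b(c)}\big]\le1.\tag{3}$$

At the random point $c=y(b)$, Lemma 3.2 gives $\ell_b(y(b))\ge\eta(q(b)-3Z)$. By Lemma 2.3, this point is the mean of some $\mu\le N\pi$. Jensen's inequality then shows that

$$e^{\eta(q(b)-3Z)}\le\int e^{\ell_b(c)}\,d\mu(c)\le N\int e^{\ell_b(c)}\,d\pi(c).$$

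The measure $\pi$ does not depend on $b$. Taking expectations and using (3) proves (2).

Outside $\mathcal B$ we have $q(b)-3Z\le0$, so $\mathbb E\,e^{\eta(q(b)-3Z)}\le N+1$. Each $F_j(b_j)$ is uniform on $[0,1]$, so $\mathbb EZ=m\tau$. Jensen's inequality now gives $\mathbb E\,q(b)\le\bar q$, and (1) gives the last claim. ∎

*Remark 1.* If $\tau=0$, then (2) implies that $q(b)\le3(R/\sigma)^2(\log N+t)$ with probability at least $1-e^{-t}$. It also gives

$$\mathbb E[q(b)\mid b\in\mathcal B]\le3(R/\sigma)^2\log\frac{N}{\mathbb P(b\in\mathcal B)},$$

so our convention for infeasible problems matters little.

*Remark 2.* For general domains satisfying the condition at the end of Section 2.2, the gap bound holds with $\gamma(f_i)$ in place of $\rho(f_i)$.

### 3.3. Three noise models

**Corollary 3.1.** *Suppose that Assumption 2.1 holds. Let $b=\bar b+s\zeta$, where $\bar b$ is arbitrary, $0<s\le R/3$, and the $\zeta_j$ are independent. Let $\kappa=(R/s)^2\log(N+1)$ and $m\ge\kappa$.*

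1. *If each $\zeta_j$ is standard Laplace, standard logistic, or the negative of a standard exponential variable, then $\mathbb E\,q(b)\le3\kappa$.*
2. *If each $\zeta_j$ is standard Gaussian, then $\mathbb E\,q(b)\le\kappa\,(9+12\log(m/\kappa))$.*
3. *If each $\zeta_j$ has a density bounded by one, then $\mathbb E\,q(b)\le6\kappa^{1/3}m^{2/3}$.*

*For convex domains, the same bounds multiplied by $\max_i\rho(f_i)$ apply to the expected gap.*

*Proof.* In the first case, Assumption 2.2 holds with $\sigma=s$ and $\tau=0$.

In the second, take $\tau=\kappa/m$ and $a=\sqrt{2\log(m/\kappa)}$, and let $\Phi$ be the standard normal distribution function. If $\Phi(u)\ge\tau$, then $u\ge-a$, and the usual bound on the Mills ratio gives $\Phi'(u)/\Phi(u)\le1+a$. So we may take $\sigma=s/(1+a)$, and $\bar q\le3\kappa(2+2a^2)+3\kappa$.

In the third, take $\tau=(\kappa/m)^{1/3}$ and $\sigma=s\tau$. ∎

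## 4. Lower bounds

We now show that all three bounds have the right order, including their dependence on $N$.

**Theorem 4.1.** *There is a universal constant $c>0$ with the following property. Let $b=s\zeta$, where the $\zeta_j$ are independent and are all negatives of standard exponentials, all standard Gaussian, or all uniform on $[0,1]$. Let $N=2^L$ for an integer $1\le L\le c(R/s)^2$, and let $m\ge\kappa/c$ be a multiple of $L$.*

*Then there is an instance of (P) with convex domains and $\max_i\rho(f_i)=1$ that satisfies Assumption 2.1, is feasible with probability at least $3/4$, and has expected gap at least*

$$c\kappa,\qquad c\kappa\log(m/\kappa),\qquad c\kappa^{1/3}m^{2/3},$$

*respectively.*

*Proof.* Rescale so that $R=4$, and put $k=m/L$. Then $11L/s^2\le\kappa\le18L/s^2$. By decreasing $c$, we can make $ks^2$ as large and $Ls^2$ as small as needed.

Choose $t_0$ so that the variables $u_j=\max(t_0-b_j,0)$ satisfy $k\,\mathbb Eu_j^2=2$, and let $\beta=k\,\mathbb Eu_j^4$. By Lemma A.2, $L/\beta$ is at least a universal multiple of $\kappa$, $\kappa\log(m/\kappa)$ or $\kappa^{1/3}m^{2/3}$, respectively. The same lemma gives $\beta\le24s^2$, so we may assume $L\beta\le10^{-3}$. It suffices to obtain an expected gap of order $L/\beta$.

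*Step 1: one group of $k$ constraints.* Let $\xi_1,\dots,\xi_{n_0}$ list the vectors of $\{-1,1\}^k$, each equally often, with $n_0\ge m^2$. Consider the linear program

$$
\text{maximize }t\quad\text{subject to}\quad t\mathbf 1+\frac1{n_0}\sum_{i=1}^{n_0}x_i\xi_i\le b,\quad x\in[-1,1]^{n_0},\quad t\in[t_0-2,t_0],\tag{4}
$$

where for now $b$ and $u$ have $k$ entries. The vectors $\frac1{n_0}\sum_ix_i\xi_i$ form a symmetric convex set with support function $\psi(\lambda)=\frac1{n_0}\sum_i|\lambda^\top\xi_i|$. Khintchine's inequality gives $\|\lambda\|/\sqrt3\le\psi(\lambda)\le\|\lambda\|$. In particular, this set lies in the unit ball.

Suppose that $1<\|u\|^2<3$. Then $t=t_0$ is infeasible, while $t=t_0-2$ and $x=0$ satisfy the $k$ constraints strictly. So the optimal value $t^*$ is interior to its interval. By duality there is a probability vector $\lambda$ with

$$t^*=\lambda^\top b+\psi(\lambda),$$

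and the constraints in its support $T$ are active at every optimal solution. We have

$$\|\lambda\|/\sqrt3\le\psi(\lambda)=\lambda^\top(t^*\mathbf 1-b)\le\lambda^\top u\le\|\lambda\|\,\|u_T\|.$$

By the Cauchy-Schwarz inequality, $1/9\le\|u_T\|^4\le|T|\sum_ju_j^4$.

Call $x_i$ fractional if $|x_i|<1$. If an optimal solution has $\nu$ fractional variables, then $b_T$ lies in one of finitely many fixed affine subspaces of dimension at most $\nu+1$. Since $b$ has a density, almost surely every optimal solution satisfies

$$\nu\ge|T|-1\ge\Big(9\sum_ju_j^4\Big)^{-1}-1.\tag{5}$$

*Step 2: $L$ groups.* Take $L$ copies of (4) on disjoint sets of variables and constraints. In each feasible copy, select the lexicographic minimizer of $(-t,x_1,\dots,x_{n_0})$. It is a vertex, so it has at most $k$ fractional variables. Let $x^\circ(b)$ be the combined solution. All counts below are set to zero if some copy is infeasible.

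By Chebyshev's inequality, all groups satisfy $1<\|u\|^2<3$ with probability at least $1-L\beta\ge3/4$. By Markov's inequality, a given group satisfies $\sum_ju_j^4\le4\beta$ with probability at least $3/4$. When both events occur, (5) gives at least $1/(72\beta)$ fractional variables in that group. The expected total is therefore at least $L/(144\beta)$.

Next we form $n_0$ blocks with domain $[-1,1]^L$, each containing one $x$-variable from every group. To do so, shift the indices of each group by an independent uniform cyclic shift, and collect the variables with equal shifted index. The expected number of pairs of fractional variables that share a block is at most $m^2/n_0\le1$. Hence, for some fixed choice of shifts, the number $H(b)$ of blocks containing a fractional variable of $x^\circ(b)$ satisfies

$$\mathbb EH(b)\ge\frac{L}{144\beta}-1.$$

Put the $L$ variables $t$ into one last block. Every domain is a cube with $N$ vertices. We may take $r_i=2/n_0$ for the first $n_0$ blocks and $r_i=2$ for the last, so $R=4$.

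*Step 3: the objective.* Let $\ell_M$ be the sum over the groups of the linear forms

$$-M^{n_0+1}t+\sum_{i=1}^{n_0}M^{n_0+1-i}x_i,$$

written with the unshifted indices. Add a penalty of one for each of the first $n_0$ blocks that is not at a vertex of its cube. This objective is separable and lower semicontinuous. Its convex envelope is $\ell_M$, and $\max_i\rho(f_i)=1$.

Fix a feasible $b$. Deciding, for each block, whether it pays the penalty or sits at a given vertex splits (P) into finitely many linear programs. So (P) and (CoP) attain their minima in a finite set of feasible points that does not depend on $M$. Every point $x\ne x^\circ(b)$ of this set satisfies $\ell_M(x)-\ell_M(x^\circ(b))\to+\infty$ as $M\to\infty$. Thus the gap equals $H(b)$ for all large $M$. By Fatou's lemma, some $M$ gives an expected gap of at least $L/(144\beta)-2\ge L/(288\beta)$. ∎

## 5. Constructing solutions

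Theorem 3.1 concerns one exact solution of (CoP). A Frank-Wolfe method returns an approximate solution, which trimming will move further. We therefore need a bound that holds for all nearly feasible points at once.

### 5.1. A uniform bound

For $t>0$, set

$$p=\big\lceil13(R/\sigma)^2\log(4m)\big\rceil,\qquad Q=1+\frac{p\log N+2m\tau+t}{\log2}.$$

**Proposition 5.1.** *Under Assumptions 2.1 and 2.2, the following holds with probability at least $1-e^{-t}$. Every load vector $y\le b+(\sigma/5)\mathbf 1$ has at most $Q$ coordinates with $y_j\ge b_j$.*

*Proof.* Work in normalized coordinates. For $z\in\mathbb R^m$, let $U(z)=\prod_jU_j$, where

$$
U_j=\begin{cases}0&\text{if }b_j<z_j-2\varepsilon/5,\\ 2&\text{if }z_j-2\varepsilon/5\le b_j\le z_j+\varepsilon/5,\\ 1&\text{otherwise.}\end{cases}
$$

Assumption 2.2 and Grönwall's inequality give

$$F_j(u+3\varepsilon/5)\le e^{3/5}\max(F_j(u),\tau)\le2F_j(u)+2\tau.$$

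Hence $\mathbb EU_j=1+F_j(z_j+\varepsilon/5)-2F_j(z_j-2\varepsilon/5)\le1+2\tau$, and $\mathbb EU(z)\le e^{2m\tau}$ for every fixed $z$.

Let $\bar U$ be the average of $U(z)$ when $z$ is the mean of $p$ independent samples from $\pi$. By Markov's inequality, $\bar U\le e^{2m\tau+t}$ with probability at least $1-e^{-t}$.

Now let $y$ be as in the statement, with $h$ coordinates satisfying $y_j\ge b_j$. Let $\mu\le N\pi$ have mean $y$. If the $p$ samples are drawn from $\mu$, Hoeffding's inequality gives $\|z-y\|_\infty\le\varepsilon/5$ with probability at least $1-2me^{-2p\varepsilon^2/25}\ge1/2$. On this event $U(z)\ge2^h$. Since $\mu^{\otimes p}\le N^p\pi^{\otimes p}$, we get $2^{h-1}\le N^p\bar U$, and so $h\le Q$. ∎

In particular, $Q$ bounds the number of simultaneously active constraints that appears in [21].

### 5.2. Trimming with slack vectors

We use the first stage of [9] unchanged. It requires $v^*(b)$ and oracles for the conjugates of the $f_i$. After $K$ iterations it returns atoms $x_i^k\in X_i$ and convex weights $\gamma_k$ such that

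$$(v^K,y^K)=\sum_k\gamma_k\sum_i\big(f_i(x_i^k),A_ix_i^k\big)$$

satisfies

$$\|(v^K,y^K)-(v^*(b),b)\|_+\le\delta_K:=\frac{2D_{\mathcal C}}{\sqrt{K+1}}.$$

Here $D_{\mathcal C}$ is the diameter of the set of vectors $(\sum_if_i^{**}(x_i),Ax)$ with $x_i\in\operatorname{conv}X_i$ [9, Theorem 3.1].

Let $b^K=\max(b,y^K)$ coordinatewise. Then

$$
\begin{pmatrix}v^K\\ b^K\\ \mathbf 1_n\end{pmatrix}
=\sum_{k,i}\gamma_k\begin{pmatrix}f_i(x_i^k)\\ A_ix_i^k\\ e_i\end{pmatrix}
+\sum_{j=1}^m(b^K_j-y^K_j)\begin{pmatrix}0\\ e_j\\ 0\end{pmatrix}.\tag{6}
$$

We apply the exact conic Carathéodory algorithm [9, Algorithm 1] to (6), slack vectors included. It returns a representation with at most $n+m+1$ positive coefficients. Let $\bar x_i$ be the resulting barycenter of the atoms of block $i$.

**Theorem 5.1.** *Suppose that the domains are convex and that Assumptions 2.1 and 2.2 hold. With probability at least $1-e^{-t}$, either (P) is infeasible or, for every $K$ with $\delta_K\le\sigma/5$,*

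$$\sum_if_i(\bar x_i)\le v^*(b)+\delta_K+(Q+1)\max_i\rho(f_i),\qquad\|A\bar x-b\|_+\le\delta_K.$$

*Proof.* The middle rows of (6) give $A\bar x\le b^K$. This proves the second inequality and shows that $A\bar x\le b+(\sigma/5)\mathbf 1$.

On the event of Proposition 5.1, at least $m-Q$ indices satisfy $(A\bar x)_j<b_j\le b_j^K$. The slack vector of each such index must appear in the trimmed representation. At most $n+Q+1$ atoms remain, so at most $Q+1$ blocks are convexified. The weighted cost of the atoms is still $v^K\le v^*(b)+\delta_K$, and each convexified block adds at most $\rho(f_i)$. ∎

This is [9, Theorem 3.2] with $Q$ in place of $m$. In the first noise model of Corollary 3.1, $Q=O(\kappa\log(4m)+t)$.

*Remark 3.* Suppose that all optimal solutions of (CoP) have the same load vector. Every limit point of $\bar x$ as $K\to\infty$ is optimal for (CoP), so $A\bar x\to y(b)$. The same count then leaves at most $q(b)+1$ convexified blocks for all large $K$. We do not know whether the factor $\log m$ can be removed from Proposition 5.1.

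## 6. Extension to blocks of unequal size

So far every convexified block has been charged the largest nonconvexity. For Gaussian noise we can also control which blocks are convexified. Let

$$\omega_i=\mathbb E\sup_{x\in X_i}g^\top A_ix,\qquad g\sim\mathcal N(0,I_m),$$

be the Gaussian width of block $i$. For $X_i=[0,1]$ it equals $\|A_i\|/\sqrt{2\pi}$. We use McMullen's inequality [15] in the form given by Vitale [22]: for every nonempty compact $V\subset\mathbb R^m$,

$$\mathbb E\exp\sup_{z\in V}\big(g^\top z-\tfrac12\|z\|^2\big)\le\exp\Big(\mathbb E\sup_{z\in V}g^\top z\Big).\tag{7}$$

**Theorem 6.1.** *Suppose that the domains are convex, that each $\rho_i=\rho(f_i)$ is finite, and that $b\sim\mathcal N(\bar b,s^2I_m)$. Then, for all $\lambda\ge0$,*

$$\mathbb E\,e^{\lambda\operatorname{gap}(b)}\le\exp\Big(\sum_i\frac{\omega_i}s\big(e^{\lambda\rho_i}-1\big)\Big).$$

*In particular, $\mathbb E\operatorname{gap}(b)\le\frac1s\sum_i\omega_i\rho_i$.*

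The right-hand side is the moment generating function of $\sum_i\rho_iP_i$, where the $P_i$ are independent Poisson variables with means $\omega_i/s$.

*Proof.* Fix a finite nonempty set of atoms $x_{il}$ in each block. For masses $\theta_i>0$, consider the system

$$\sum_{i,l}\alpha_{il}A_ix_{il}+h^+-h^-=b,\qquad\sum_l\alpha_{il}=\theta_i,\qquad\alpha,h^+,h^-\ge0,$$

and minimize $\big(\mathbf 1^\top h^-,\ \sum_{i,l}\alpha_{il}f_i(x_{il}),\ \alpha,\ h^-\big)$ lexicographically. The minimizer exists for every $b$, is unique, and is a vertex.

Take $\theta=\mathbf 1$ first. Unless $b$ lies in a finite union of proper affine subspaces, this vertex is nondegenerate. All reduced costs of its basis are then lexicographically positive. This property does not involve $(b,\theta)$, so the basis gives the unique optimum whenever its basic solution is nonnegative. Let $k_i(b)+1$ be the number of basic atoms in block $i$, and let $\bar x_i(b)$ be their barycenter.

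For $t\in\mathbb R^n_+$, define

$$\Psi(b)=b+\sum_it_iA_i\bar x_i(b).$$

Multiplying the weights of block $i$ by $1+t_i$ gives a feasible solution, with the same basis, for the data $(\Psi(b),\mathbf 1+t)$. It is thus the unique optimum for these data. Since $b$ can be recovered from it, $\Psi$ is injective.

On the region where a given basis is optimal, use as coordinates the basic entries of $h^\pm$ and all but one of the basic weights of each block. In these coordinates the linear part of $\Psi$ is diagonal, with determinant $\prod_i(1+t_i)^{k_i}$.

Let $\varphi$ be the density of $b$ and $V=\sum_it_iA_iX_i$. A change of variables, followed by (7) applied to $V/s$, gives

$$
\mathbb E\prod_i(1+t_i)^{k_i(b)}=\int_{\operatorname{im}\Psi}\varphi(\Psi^{-1}(w))\,dw\le\int\sup_{z\in V}\varphi(w-z)\,dw\le\exp\Big(\sum_i\frac{t_i\omega_i}s\Big).
$$

With $t_i=e^{\lambda\rho_i}-1$, this is the claimed bound for $\sum_i\rho_ik_i(b)$ in place of the gap.

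Now let the sets of atoms increase, so that the points $(x_{il},f_i(x_{il}))$ become dense in the graph of $f_i$. If $b$ is interior to $\mathcal B$, then (CoP) has solutions with $Ax<b$ whose values are arbitrarily close to $v^*(b)$. Approximating their atoms shows that eventually $h^-=0$, and that the optimal weighted cost $\hat v(b)$ tends to $v^*(b)$. The barycenters are then feasible for (P) and cost at most $\hat v(b)+\sum_i\rho_ik_i(b)$.

The boundary of $\mathcal B$ is a null set and the gap vanishes outside $\mathcal B$. Hence $\operatorname{gap}(b)\le\liminf\sum_i\rho_ik_i(b)$ almost surely, and Fatou's lemma proves the first claim. Jensen's inequality and $\lambda\to0$ give the second. ∎

## Appendix A. Technical lemmas

**Lemma A.1.** *A set in $\mathbb R^m$ of affine dimension at most $d$ and $\ell_\infty$ diameter $D$ lies in the convex hull of at most $5^d$ points of an axis-parallel cube of side $4D$.*

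*Proof.* Let $w$ be a point of the set, and let $B$ be the unit $\ell_\infty$ ball of its direction space. The set lies in $w+DB$. A maximal $\frac12$-separated subset $W$ of $B$ has at most $5^d$ points, by comparison of volumes, and satisfies $B\subset W+\frac12B$. Iterating gives $B\subset2\operatorname{conv}W$. The points of $w+2DW$ have the required properties. ∎

**Lemma A.2.** *Let $\zeta$ have one of the three laws of Theorem 4.1, and let $ks^2$ exceed a large universal constant. There is $t_0$ such that $u=\max(t_0-s\zeta,0)$ satisfies $k\,\mathbb Eu^2=2$. Moreover, $\beta=k\,\mathbb Eu^4$ is at most*

$$24s^2,\qquad\frac{24s^2}{\log(ks^2)},\qquad\frac{4s^2}{(ks^2)^{2/3}},$$

*respectively.*

*Proof.* The value $t_0$ exists by continuity, and $\beta=2\,\mathbb Eu^4/\mathbb Eu^2$.

In the exponential case, $t_0\le0$ and $\mathbb Eu^r=r!\,s^re^{t_0/s}$. So $\beta=24s^2$.

In the Gaussian case, write $t_0=-as$. From $2/k=\mathbb Eu^2\ge s^2\Phi(-a-1)$ we get $a\ge\sqrt{\log(ks^2)}$. The ratio $\mathbb Eu^4/(s^2\,\mathbb Eu^2)$ is the mean of $v^2$ under the density proportional to $v^2e^{-av}e^{-v^2/2}$ on $v>0$. Removing the decreasing factor $e^{-v^2/2}$ can only increase this mean, which then equals $12/a^2$. So $\beta\le24s^2/a^2$.

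In the uniform case, $\mathbb Eu^r=t_0^{r+1}/((r+1)s)$ with $t_0=(6s/k)^{1/3}\le s$. So $\beta=\frac65t_0^2\le4(s/k)^{2/3}$. ∎
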